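\documentclass[11pt,a4paper]{amsart}
\usepackage[left=2.5cm,right=2.5cm,top=2cm,bottom=2cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\prob}{\mathbb P}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ed}{\mathrm e}
\newcommand{\diff}{\mathrm d}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\law}{\overset{\diff}{\longrightarrow}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Secular coefficients of generalized Ewens random permutations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the coefficients of growing degree in the characteristic polynomial of a generalized Ewens permutation matrix whose weights are of logarithmic class with parameter $\gamma>0$. Two phase transitions occur, at $\gamma_1=1/\log 2$ and $\gamma_2=1/(1-\log 2)$. For $\gamma\leqslant\gamma_1$, a given coefficient far from both ends vanishes with high probability. For $\gamma_1<\gamma<\gamma_2$, after a normalization by the number of cycles, the coefficients converge to a mixture of stationary Gaussian sequences. The spectral measure is a Poisson multiplicative chaos, scaled by the density of a random Bernoulli convolution. For every $\gamma>\gamma_1$, we find the growth exponent of the largest coefficient, which has a freezing transition at $\gamma_2$, and the Gaussian fluctuations of its logarithm. For every $\gamma>0$, we determine the exact Sobolev regularity of the limiting Poisson holomorphic chaos. The limit law of a single coefficient for $\gamma\geqslant\gamma_2$ is left open.
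\end{abstract}

\maketitle

\section{Introduction}

The coefficients of the characteristic polynomial of a random matrix are known as its secular coefficients. For Haar unitary matrices, Diaconis and Gamburd \cite{DG} related their moments to magic squares and asked what happens when the degree grows with the dimension. Najnudel, Paquette and Simm \cite{NPS} approached this question for Circular-$\beta$ Ensembles through the holomorphic multiplicative chaos, which is the exponential of a Gaussian analytic function. They found its Sobolev regularity and showed, for $\beta>4$, that its coefficients converge to a Gaussian variable with random variance. The convergence was extended to $\beta>2$ in \cite{NPSV} and to the critical case in \cite{AN}. Independent non-Gaussian inputs with circular symmetry are studied in \cite{GZ,Guo}.

For sparse matrices, the Gaussian chaos is replaced by a Poisson product. Coste obtained such a limit for Bernoulli matrices. He asked for its exact Sobolev regularity and for the behavior of secular coefficients of growing degree \cite[Section 4]{Cos}. Coste, Lambert and Zhu \cite{CLZ} found the same kind of limit for sums of uniform permutations and also raised the question of regularity. Fran\c{c}ois \cite{Fra} then proved convergence to a Poisson product for one generalized Ewens permutation. His theorem gives the limit of every coefficient of fixed degree.

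This paper treats the counterparts of Coste's two questions for the model of \cite{Fra}. The Ewens parameter plays the role of $2/\beta$, and varying it reveals two transitions which cannot be seen on uniform permutations. The mechanism differs from the Gaussian one. A coefficient of degree $m$ of the Gaussian chaos involves many independent inputs of frequency comparable to $m$, whereas a permutation has only a tight number of cycles of length comparable to $m$.

Two neighboring problems are well understood. The first is the existence of an invariant set of given size, see \cite{EFG} for uniform permutations. The threshold $1/\log2$ appears there in the work of Brito, Fowler, Junge and Levy \cite{BFJL} and, in a continuous model, in that of Peres, Simon and Solomyak \cite{PSS}. The second is the maximum of the characteristic polynomial on the unit circle, found to first order for uniform permutations by Cook and Zeitouni \cite{CZ} and to second order for Ewens permutations by Lu \cite{Lu}. A secular coefficient is a signed count of invariant sets, and neither problem gives the amount of cancellation in this count.

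\begin{definition}[Generalized Ewens measure, \cite{NZ}]
Let $\Theta=(\theta_k)_{k\geqslant1}$ be positive numbers and let $C_k(\sigma)$ count the cycles of length $k$ of $\sigma\in S_n$. The \textbf{generalized Ewens measure} gives to $\sigma$ the mass $(n!\,h_n)^{-1}\prod_k\theta_k^{C_k(\sigma)}$, where $h_n$ is the normalizing constant.
\end{definition}

Let $\sigma_n$ have this law, let $K_n$ be its number of cycles and $A_n$ its matrix. We write
\[
p_n(z)=\det(1-zA_n)=\prod_{k}(1-z^k)^{C_k(\sigma_n)}=\sum_m c_{n,m}z^m .
\]
Since $c_{n,n-m}=(-1)^{K_n}c_{n,m}$, it is enough to consider $m\leqslant n/2$.

\section{Main results}

\subsection{Size and law of the coefficients}

Our assumption on $\Theta$ is that of \cite{Fra}.

\begin{definition}[Logarithmic class]
A function $g$ belongs to $F(r,\gamma,K)$ if, for some $R>r$ and $\phi\in(0,\pi/2)$, it is holomorphic on $\{|z|\leqslant R,\ |\arg(z-r)|\geqslant\phi\}\setminus\{r\}$, and if $g(z)=-\gamma\log(1-z/r)+K+O(z-r)$ as $z\to r$.
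\end{definition}

Throughout the paper, $\sum_k\theta_kz^k/k$ belongs to $F(r,\gamma,K)$ with $r,\gamma>0$. The Ewens measure of parameter $\theta$ has $\gamma=\theta$. Replacing $\theta_k$ by $\theta_kr^k$ does not change the measure, so we take $r=1$. We have $\sum_n h_nz^n=\exp(\sum_k\theta_kz^k/k)$, and the transfer theorem \cite[Theorem VI.3]{FS} gives, for some $c>0$,
\begin{equation}\label{eq:weights}
\theta_k=\gamma+O(1/k),\qquad h_n\sim c\,n^{\gamma-1}.
\end{equation}
Let $Y_k$ be independent Poisson variables of means $\theta_k/k$, and set
\[
F(z)=\prod_{k\geqslant1}(1-z^k)^{Y_k}=\sum_mc_mz^m,\qquad F_n(z)=\prod_{k\leqslant n}(1-z^k)^{Y_k},\qquad N(n)=\sum_{k\leqslant n}Y_k .
\]
The function $F$ is the limit in law of $p_n$ in the unit disk \cite{Fra}.

Write $e(t)=\ed^{2i\pi t}$ for $t\in\T=\mathbb R/\Z$, and define
\begin{equation}\label{eq:alpha}
\lambda(p)=\log\int_\T|1-e(t)|^p\diff t=\log\frac{\Gamma(1+p)}{\Gamma(1+p/2)^2},\qquad
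\alpha=\min_{0<p\leqslant2}\frac{1+\gamma\lambda(p)}{p}-1 .
\end{equation}
We denote the minimizer by $s=s(\gamma)$ and put
\[
\gamma_1=\frac1{\log2}\approx1.443,\qquad\gamma_2=\frac1{1-\log2}\approx3.259 .
\]
The function $p\lambda'(p)-\lambda(p)$ increases from $0$ and equals $1-\log2$ at $p=2$. For $\gamma\leqslant\gamma_2$, we thus have $s=2$ and $\alpha=(\gamma\log2-1)/2$. For $\gamma>\gamma_2$, the minimizer $s<2$ solves $\gamma(s\lambda'(s)-\lambda(s))=1$, and $\alpha<(\gamma\log 2-1)/2$. The exponent $\alpha$ increases with $\gamma$ and is positive exactly when $\gamma>\gamma_1$.

The limit law involves two independent objects. The first is the \emph{Poisson chaos}
\[
\mu=\lim_{l\to\infty}2^{-N(2^l)}|F_{2^l}(e(t))|^2\,\diff t .
\]
Given $\mu$, let $Z=(Z_h)_{h\in\Z}$ be a centered real Gaussian sequence with covariance $\hat\mu(h-h')$.

The second is a Bernoulli convolution. For a summable sequence $\mathbf x=(x_i)$ of positive numbers, let $\nu_{\mathbf x}$ be the law of $\sum_i\varepsilon_ix_i$, where the $\varepsilon_i$ are independent and uniform on $\{0,1\}$. Its support $\Sigma_{\mathbf x}$ is the compact set of all subset sums of $\mathbf x$. For random $\mathbf x$, we set
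\[
V_{\mathbf x}(y)=\lim_{\delta\to0}\frac{\nu_{\mathbf x}([y-\delta,y+\delta])}{2\delta},
\]
where the limit is in probability. We use this for the Poisson process $\Pi$ of intensity $\gamma\,\diff x/x$ on $(0,1]$ and for the Poisson--Dirichlet sequence $\Xi$ of parameter $\gamma$. Both are independent of $(Y_k)$ and $Z$.

\begin{theorem}[Limit law of the coefficients]\label{th:law}
Let $m=m(n)\leqslant n/2$ tend to infinity.
\begin{enumerate}
\item[(i)] If $\gamma\leqslant\gamma_1$, then $\prob[c_m=0]\to1$ and $\prob[c_{n,m}=0]\to1$.
\item[(ii)] If $\gamma_1<\gamma<\gamma_2$, then $\mu$, $V_\Pi(1)$ and $V_\Xi(y)$ for $0<y\leqslant1/2$ exist, and $\mu\neq0$ almost surely. The following limits hold for finite dimensional distributions.
\begin{enumerate}
\item[(a)] We have
\[
\sqrt{m2^{-N(m)}}\,(c_{m+h})_{h\in\Z}\law\sqrt{V_\Pi(1)}\,Z .
\]
If $m=o(n)$, the same holds for $c_{n,m+h}$, with $\sum_{k\leqslant m}C_k(\sigma_n)$ in place of $N(m)$.
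\item[(b)] If $m/n\to y>0$ and $n-2m\to\infty$, then
\[
\sqrt{n2^{-K_n}}\,(c_{n,m+h})_{h\in\Z}\law\sqrt{V_\Xi(y)}\,Z .
\]
\item[(c)] Along even $n$, $\sqrt{n2^{-K_n}}\,c_{n,n/2}\law\varepsilon\sqrt{2V_\Xi(1/2)}\,Z_0$, with $\varepsilon$ independent and uniform on $\{0,1\}$.
\end{enumerate}
\item[(iii)] In cases (a) with $m=o(n)$ and (b), $\prob[c_{n,m}=0]$ converges to $\prob[V_\Pi(1)=0]$ and $\prob[V_\Xi(y)=0]$ respectively, and both limits lie in $(0,1)$. The probability that $c_{n,m}=0$ although $\sigma_n$ has an invariant set of size $m$ tends to $0$.
\end{enumerate}
\end{theorem}

The next two results cover all values of $\gamma$. We write $O_\prob(1)$ for a tight sequence.

\begin{theorem}[Largest coefficient]\label{th:largest}
If $\gamma\leqslant\gamma_1$, then $\max_m|c_{n,m}|=n^{o(1)}$ in probability. If $\gamma>\gamma_1$, then
\begin{equation}\label{eq:largest}
\log\max_m|c_{n,m}|=\frac{\lambda(s)}{s}K_n-\Big(1-\frac1s\Big)\log n+O_\prob\big((\log n)^{1/3}(\log\log n)^2\big),
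\end{equation}
and therefore
\[
\frac{\log\max_m|c_{n,m}|-\alpha\log n}{\sqrt{\log n}}\law\mathcal N\Big(0,\frac{\gamma\lambda(s)^2}{s^2}\Big).
\]
Moreover, for $\gamma>\gamma_1$, with probability tending to one, $n^{1-o(1)}$ coefficients have modulus $n^{\alpha+o(1)}$.
\end{theorem}

\begin{theorem}[Sobolev regularity]\label{th:sobolev}
For every $\gamma>0$, almost surely, $\sum_m(1+m)^{2\tau}c_m^2$ is finite if and only if $\tau<-\alpha-1/2$.
\end{theorem}

For uniform permutations, the critical Sobolev exponent is thus $-\frac12\log2$. The second moment computed in \cite{Fra} suggests coefficients of size $m^{(\gamma-1)/2}$, which is too large for every $\gamma$.

\begin{remark}[What remains open]
For $\gamma\geqslant\gamma_2$, we obtain neither the limit law of a single coefficient nor a lower bound at a prescribed degree. We also do not treat the Bernoulli matrices of \cite{Cos} or sums of several permutations.
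\end{remark}

\subsection{Method of proof}

We reveal the cycles one at a time, by increasing scale. A new cycle length is spread over a long interval, so Parseval's identity controls its effect on any integral over the circle. This replaces the analysis of arithmetic correlations in \cite{CZ,Lu} and gives the $L^2$ norm of the polynomial in Section \ref{sec:norms}. As in \cite{MM,Lu}, the cycle counts act as a random environment. The function minimized in \eqref{eq:alpha} is the one that governs the maximum modulus in \cite{CZ,Lu}, where $p$ is not restricted to $p\leqslant2$.

Section \ref{sec:height} bounds the largest coefficient. It combines the Hausdorff--Young inequality with an induction on moments borrowed from Maier and Tenenbaum \cite{MT}.

The Gaussian limit is proved in Section \ref{sec:gauss}. A coefficient is a signed sum over the subsets of the long cycles, and its $p$-th moment is a sum over $p$-tuples of subsets. Tuples of rank below $p/2$ are too few to matter. By a theorem of Horn \cite{Horn}, every tuple of rank above $p/2$ has a term of Cauchy--Schwarz complexity one in the sense of Green and Tao \cite{GT}. Such a tuple is negligible as soon as the polynomial of the short cycles has no dominant peak, which we prove for $\gamma<\gamma_2$. Only the Wick pairings remain. Section \ref{sec:support} identifies the event on which the variance vanishes.

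\section{Proof of Theorems \ref{th:law}, \ref{th:largest} and \ref{th:sobolev}}

\subsection{The Poisson model}

For a polynomial $P$, let $P[x]$ be its coefficient of degree $x\in\Z$, let $H(P)=\max_x|P[x]|$, and let $\|P\|_p$ be the $L^p(\T)$ norm of $P(e(t))$.

List the integers $k$, each repeated $Y_k$ times, as $k_1,k_2,\dots$. We go through the blocks $(2^{l-1},2^l]$, $l\geqslant0$, in increasing order, and use a uniformly random order inside each block. Let $L_j$ be the right endpoint of the block of $k_j$, with $L_0=1$, and set
\[
P_j(z)=\prod_{i\leqslant j}(1-z^{k_i}),\qquad \Lambda_j=\ed^{j\lambda(s)/s}L_j^{1/s-1}.
\]
Then $F_{2^l}=P_{N(2^l)}$ and $\deg P_j\leqslant jL_j$. We write $X_j\lesssim X_j'$ if, almost surely, there is a finite $C$ such that $X_j\leqslant(j+2)^CX_j'$ for all $j$. In almost sure statements, constants may be random.

By Chernoff's bound and the Borel--Cantelli lemma, almost surely, any $b$ consecutive blocks among the first $l$ contain $\gamma b\log2+O(\sqrt{b\log l}+\log l)$ terms. Hence the block of $k_j$ has $O(\log j)$ terms and, for $0\leqslant i\leqslant i'\leqslant j$ and $j\geqslant2$,
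\begin{equation}\label{eq:env}
\log(L_{i'}/L_i)=(i'-i)/\gamma+O\big(\sqrt{(i'-i)\log j}+\log j\big).
\end{equation}
In particular $\Lambda_j=L_j^{\alpha+o(1)}$.

\begin{theorem}[Norms]\label{th:norms}
Almost surely,
\begin{equation}\label{eq:L2}
\ed^{-O(j^{1/3}\log^2j)}\sqrt{L_j}\,\Lambda_j\leqslant\|P_j\|_2\lesssim\sqrt{L_j}\,\Lambda_j .
\end{equation}
If $\gamma<\gamma_2$, there is a deterministic $\eta\in(0,1)$ such that, almost surely, $\|P_j\|_\infty\leqslant L_j^{1-\eta}\Lambda_j$ for large $j$. In that case, the measures $\mu_j=2^{-j}|P_j(e(t))|^2\diff t$ almost surely converge weakly to a nonzero measure $\mu$, and $\sup_j|\hat\mu_j(d)|\to0$ in probability as $|d|\to\infty$.
\end{theorem}

\begin{theorem}[Height]\label{th:height}
If $\gamma>\gamma_1$, then $H(P_j)\lesssim\Lambda_j$. If $\gamma\leqslant\gamma_1$, then $H(P_j)=\ed^{o(j)}$ almost surely.
\end{theorem}

To follow the long cycles as $n$ varies, let $\ell=\ell(n)$ be the largest power of $2$ below $n\ed^{-\sqrt{\log n}}$ and set
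\[
\tilde F_n(z)=F_\ell(z)\prod_{x\in\Pi,\ x>\ell/n}(1-z^{\lceil nx\rceil}).
\]
Let $\tilde N$ be its number of factors. For $\ell<k\leqslant n$, the multiplicity of $1-z^k$ is Poisson of mean $\gamma\log\frac k{k-1}=\theta_k/k+O(k^{-2})$. Thus the lists of factors of $\tilde F_n$ and $F_n$ are at total variation distance $O(1/\ell)$.

\begin{theorem}[Gaussian limit]\label{th:gauss}
Let $\gamma_1<\gamma<\gamma_2$. There are $\sigma$-fields $\cG_n$ such that $\tilde N$ is $\cG_n$-measurable, every measurable function of $((Y_k),\Pi)$ is a limit in probability of $\cG_n$-measurable variables, and the following holds. Let $m_a=m_a(n)$ be finitely many integers with $m_a/n\to y_a\in(0,1]$, such that each difference $m_a-m_{a'}$ is constant or diverges. Then, for real $\zeta_a$, in probability,
\[
\E\Big[\exp\Big(i\sqrt{n2^{-\tilde N}}\sum_a\zeta_a\tilde F_n[m_a]\Big)\Bigm|\cG_n\Big]\to\ed^{-\mathcal V/2},\qquad
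\mathcal V=\sum_{a,a'}\zeta_a\zeta_{a'}V_\Pi(y_a)\hat\mu(m_a-m_{a'}),
\]
where the terms with a diverging difference are omitted.
\end{theorem}

\begin{theorem}[Support]\label{th:support}
Fix $y\in(0,1]$. If $\gamma\leqslant\gamma_1$, then $\prob[y\in\Sigma_\Pi]=0$. If $\gamma>\gamma_1$, then $V_\Pi(y)$ exists and, almost surely, it is positive if and only if $y\in\Sigma_\Pi$. In that case, $\prob[1\in\Sigma_\Pi]$ lies in $(0,1)$, and so does $\prob[y\in\Sigma_\Xi]$ for $y\leqslant1/2$.
\end{theorem}

\subsection{Back to permutations}

Remove one longest cycle from $\sigma_n$. If its length is $L$, we write $p_n=(1-z^L)q_n$. The polynomial $q_n$ has degree $n-L$ and is reciprocal up to the sign $(-1)^{K_n-1}$, so that
\begin{equation}\label{eq:reciprocal}
c_{n,m}=q_n[m]+(-1)^{K_n}q_n[n-m].
\end{equation}
Let $T$ denote the sum of the points of $\Pi$.

\begin{lemma}[Change of measure]\label{lem:transfer}
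The sequence $n/L$ is tight. The remaining cycle counts have a density $w_n$ with respect to the law of $(Y_k)_{k\leqslant n}$, and $(w_n)$ is uniformly integrable. If $F_n$ is coupled so that its factors are those of $\tilde F_n$ with probability tending to one, then
\[
w_n\to w=\frac{c}{1-T}\,\mathbf 1_{\{T+\max\Pi<1\}}\quad\text{in }L^1,
\]
for some $c>0$. Under $w\,\diff\prob$, the number $1-T$ followed by the points of $\Pi$ has the law of $\Xi$. If $m=o(n)$, the total variation distance between $(C_k(\sigma_n))_{k\leqslant m}$ and $(Y_k)_{k\leqslant m}$ tends to $0$.
\end{lemma}

\begin{proof}
A cycle type $(C_k)$ has probability $h_n^{-1}\prod_k(\theta_k/k)^{C_k}/C_k!$. Hence, with $L=n-\sum_{k\leqslant n}kY_k$,
\[
w_n=\frac{\exp(\sum_{k\leqslant n}\theta_k/k)}{h_n}\,\frac{\theta_L}{L(Y_L+1)}\,\mathbf 1_{\{L\geqslant1,\ Y_k=0\text{ for }L<k\leqslant n\}} .
\]
By \eqref{eq:weights}, the first factor is equivalent to a constant times $n$, so $w_n\leqslant Cn/L$. For $\epsilon\leqslant1/2$, the probability that $\sigma_n$ has no cycle longer than $\epsilon n$ is at most
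\[
\frac1n\sum_{k\leqslant\epsilon n}k\,\E[C_k(\sigma_n)]=\frac1n\sum_{k\leqslant\epsilon n}\theta_k\frac{h_{n-k}}{h_n}\leqslant C\epsilon .
\]
This gives tightness and uniform integrability.

Under the coupling, $L/n\to1-T$ and the largest remaining length divided by $n$ tends to $\max\Pi$, both in probability. Thus $w_n\to w$ in probability, hence in $L^1$. The tilted law is then the limit law of the rescaled cycle lengths. It depends only on $\gamma$, because $\E w=1$ determines $c$. By the classical case of the Ewens measure \cite{ABT}, it is Poisson--Dirichlet.

Finally, $w$ can be approximated in $L^1$ by a function of $\Pi\cap(\epsilon,1]$. For $m=o(n)$ and $n$ large, this function is independent of the factors of $\tilde F_n$ of degree at most $m$. Since $L>m$ with probability tending to one, the last claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:law}]
After division by $n$, all subset sums of the degrees of the factors of $\tilde F_n$ lie within a distance of $\Sigma_\Pi$ that tends to $0$ in probability. Since $\Sigma_\Pi$ is closed, we obtain the following fact.
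\begin{itemize}
\item[$(*)$] If $m/n\to y$, the probability that $m$ is such a subset sum while $y\notin\Sigma_\Pi$ tends to $0$.
\end{itemize}

Let $\gamma\leqslant\gamma_1$. Theorem \ref{th:support} and $(*)$ show that $\prob[F_n[m]\ne0]\to0$ when $m/n\to y\in(0,1]$. Taking $n=m$ gives the claim for $c_m$. Lemma \ref{lem:transfer} and \eqref{eq:reciprocal} give it for $c_{n,m}$ along any subsequence on which $m/n$ converges. This proves (i).

Now let $\gamma_1<\gamma<\gamma_2$. For $|h|\leqslant h_0$ we have $c_{m+h}=F_{m+h_0}[m+h]$, and $N(m+h_0)=N(m)$ with probability tending to one. So (a) follows from Theorem \ref{th:gauss} with $n=m+h_0$, and from the last claim of Lemma \ref{lem:transfer}.

For (b), express the characteristic function through \eqref{eq:reciprocal} and $w_n$, with $K_n=\tilde N+1$. Up to $o(1)$, we may replace $F_n$ by $\tilde F_n$ and $w_n$ by a $\cG_n$-measurable approximation of $w$. Apply Theorem \ref{th:gauss} to the degrees $m+h$ and $n-m-h$, for each value of the $\cG_n$-measurable sign $(-1)^{K_n}$. The limit is conditionally Gaussian under $w\,\diff\prob$, with covariance
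\[
\tfrac12\big(V_\Pi(y)+V_\Pi(1-y)\big)\,\hat\mu(h-h').
\]
The measure $\nu_\Pi$ is symmetric about $T/2$. Hence $\nu_\Xi$ is the average of $\nu_\Pi$ and of its image under $x\mapsto1-x$. It follows that the prefactor is $V_\Xi(y)$, and that $\Sigma_\Xi=\Sigma_\Pi\cup(1-\Sigma_\Pi)$. The tilt does not affect $\mu$, so (b) is proved.

For (c), we have $c_{n,n/2}=(1+(-1)^{K_n})q_n[n/2]$ and the same argument applies. The parity of $\tilde N$ is asymptotically uniform and independent of $((Y_k),\Pi)$, because the number of points of $\Pi$ in $(\ell/n,\epsilon]$ is Poisson with diverging mean.

For (iii), write $V$ for $V_\Pi(1)$ or $V_\Xi(y)$. Since $\mu\neq0$, part (ii) gives $\liminf\prob[c_{n,m}\neq0]\geqslant\prob[V>0]$. If $c_{n,m}\neq0$, there is an invariant set of size $m$. Such a set uses only cycles of length at most $m$, and either it or its complement avoids the removed cycle. We use the first property in case (a) and the second in case (b). By $(*)$, Lemma \ref{lem:transfer} and Theorem \ref{th:support}, the probability that such a set exists is at most $\prob[V>0]+o(1)$. All claims follow.
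\end{proof}

\begin{proof}[Proof of Theorem \ref{th:largest}]
Let $2^l\leqslant n<2^{l+1}$ and $j=N(2^l)$. We work under $w_n\,\diff\prob$, where tight sequences remain tight by uniform integrability. The polynomial $p_n$ is $P_j$ multiplied by $O_\prob(1)$ factors $1-z^k$ with $n/k=O_\prob(1)$. If $Q=(1-z^k)P$ and $\deg P\leqslant n$, then $P[x]=\sum_{0\leqslant i\leqslant n/k}Q[x-ik]$ for $x\leqslant n$. So each such factor multiplies $H$ and $\|\cdot\|_2$ by a number between $(1+n/k)^{-1}$ and $2$. Also $K_n=j+O_\prob(1)$ and $\log L_j=\log n+O_\prob(1)$.

Theorem \ref{th:height} now gives the upper bounds. For $\gamma>\gamma_1$, the inequality $H(p_n)\geqslant\|p_n\|_2/\sqrt{n+1}$ and \eqref{eq:L2} give \eqref{eq:largest}. The central limit theorem follows because $(K_n-\gamma\log n)/\sqrt{\gamma\log n}$ is asymptotically standard Gaussian \cite{NZ}. Finally, the maximum and the quadratic mean of the coefficients are both $n^{\alpha+o(1)}$. Thus $n^{1-o(1)}$ coefficients exceed half of the quadratic mean in modulus.
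\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sobolev}]
Note that $2\alpha+1>0$. By \eqref{eq:L2}, we have $\sum_{m\leqslant2^l}c_m^2\leqslant\|F_{2^l}\|_2^2=2^{l(2\alpha+1+o(1))}$, so the series converges for $\tau<-\alpha-1/2$.

For a large integer $C$, let $E_l$ be the event
\[
\sum_{l<k\leqslant2^l}Y_k\geqslant\gamma l\log2+\sqrt l,\qquad\sum_{l<k\leqslant2^l}kY_k\leqslant(C-1)2^l,\qquad Y_k=0\ \text{ for }2^l<k\leqslant C2^l .
\]
The central limit theorem, Markov's inequality and independence give $\liminf\prob[E_l]>0$. By the zero-one law, infinitely many $E_l$ occur almost surely. On $E_l$ with $l$ large, $F_{2^l}$ has degree at most $C2^l$ and agrees with $F$ up to that degree. By \eqref{eq:L2}, for some $c>0$,
\[
\sum_{m\leqslant C2^l}c_m^2=\|F_{2^l}\|_2^2\geqslant2^{l(2\alpha+1)}\ed^{c\sqrt l}.
\]
Hence the series diverges for $\tau=-\alpha-1/2$, and for all larger $\tau$.
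\end{proof}

\section{Norms: proof of Theorem \ref{th:norms}}\label{sec:norms}

Let $\cE$ be generated by the numbers of terms in the blocks, and let $\cF_j=\sigma(\cE,k_1,\dots,k_j)$. Given $\cE$, the $k_j$ are independent and $\prob[k_j=k\mid\cE]\leqslant C/L_j$. By Parseval's identity, every $\cF_{j-1}$-measurable $f\in L^2(\T)$ and every integer $a\neq0$ satisfy
\begin{equation}\label{eq:parseval}
\E\big[|\hat f(ak_j)|^2\bigm|\cF_{j-1}\big]\leqslant C\|f\|_2^2/L_j .
\end{equation}
We also use Nikolskii's inequality \cite[Chapter 4]{DL}: if $\deg P\geqslant1$ and $0<p\leqslant q\leqslant\infty$, then
\begin{equation}\label{eq:nik}
\|P\|_q\leqslant C_p(\deg P)^{1/p-1/q}\|P\|_p .
\end{equation}
Set $\phi_p(u)=\ed^{-\lambda(p)}|1-e(u)|^p$, which is a probability density on $\T$.

\begin{lemma}[Upper bound]\label{lem:upper}
There is $\epsilon_0>0$ such that $\|P_j\|_p\lesssim\ed^{j\lambda(p)/p}$ for each $p\in(0,2+\epsilon_0)$.
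\end{lemma}

\begin{proof}
For $p\leqslant2$, the Taylor coefficients of positive degree of $(1-x)^{p/2}$ are nonpositive and summable. Taking $x=\cos2\pi u$ shows that $\hat\phi_p$ is summable and that $\hat\phi_p(a)\leqslant0$ for $a\neq0$. Near $p=2$, the map $p\mapsto\phi_p$ is continuous into the Sobolev space $H^1(\T)$, so $p\mapsto\hat\phi_p$ is continuous into $\ell^1$. Writing $\beta_a=\gamma\max(\hat\phi_p(a),0)$, we can therefore choose $\epsilon_0$ so that $\sum_{a\neq0}\beta_a<1$ for all $p<2+\epsilon_0$.

Let $\|x\|$ be the distance from $x$ to $\Z$. We have $\sum_{k\leqslant n}\cos(2\pi kx)/k=\log\min(n,1/\|x\|)+O(1)$. Using \eqref{eq:weights},
\[
\E\big[\ed^{-\lambda(p)N(n)}|F_n(e(t))|^p\big]=\exp\Big(\sum_{k\leqslant n}\frac{\theta_k}k(\phi_p(kt)-1)\Big)\leqslant C\prod_{a\neq0}\|at\|^{-\beta_a}.
\]
The right side is integrable by H\"older's inequality. By Markov's inequality and the Borel--Cantelli lemma, $\|F_{2^l}\|_p^p\leqslant l^2\ed^{\lambda(p)N(2^l)}$ for large $l$. Each $P_j$ is obtained from some $F_{2^l}$ by multiplying by $O(\log j)$ factors bounded by $2$, and the lemma follows.
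\end{proof}

Lemma \ref{lem:upper} with $p=s$ and \eqref{eq:nik} give the upper bound in \eqref{eq:L2}. We turn to the lower bound.

\begin{proposition}[Lower bound]\label{prop:lower}
Almost surely, $\|P_j\|_2^2\geqslant\ed^{-O(j^{1/3}\log^2j)}L_j\Lambda_j^2$.
\end{proposition}

\begin{proof}
We work conditionally on $\cE$, assume \eqref{eq:env}, and take $j$ large. Set $\phi=\phi_s$ and $\rho=\gamma(s\lambda'(s)-\lambda(s))$. Then $0<\rho\leqslant1$, with $\rho=1$ if $s<2$. Let
\[
W=j^{1/3}\log j,\qquad j_0=\lceil W\log j\rceil,\qquad y_i=\rho\log(L_i/L_{j_0})\quad(j_0\leqslant i\leqslant j).
\]

\emph{Step 1: a random walk estimate.} Let $\xi_i$ be independent copies of $\xi=\log\phi(u)$, where $u$ has density $\phi$. The variable $\xi$ is not constant, has mean $\rho/\gamma$, and has exponential moments near $0$. We claim that
\begin{equation}\label{eq:tube}
\prob\big[|\xi_{j_0+1}+\dots+\xi_i-y_i|\leqslant W\text{ for all }j_0<i\leqslant j\big]\geqslant\ed^{-CW}.
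\end{equation}
Cut $(j_0,j]$ into intervals of lengths between $B=j^{2/3}$ and $2B$. On each of them, $y_i$ stays within $O(\sqrt{B\log j})$ of a line of slope $\rho/\gamma$, by \eqref{eq:env}. Suppose that the walk enters an interval within $C_1\sqrt B$ of $y$, where $C_1^2=8\operatorname{Var}\xi$. Tilt its increments exponentially, with a parameter $\vartheta=O(\sqrt{\log j/B})$, so that its mean meets $y$ at the end of the interval.

By Kolmogorov's inequality, with tilted probability at least $1/2$, the walk stays within $C_1\sqrt B$ of its mean. It then stays within $W$ of $y$ and ends within $C_1\sqrt B$ of $y$. On this event, the density of the original law with respect to the tilted one is at least $\exp(-C|\vartheta|\sqrt{B\log j})\geqslant j^{-C'}$. There are at most $j^{1/3}$ intervals, and \eqref{eq:tube} follows.

\emph{Step 2: transfer to the circle.} Take a smooth $\chi:\mathbb R\to[0,1]$, equal to $1$ on $[-W,W]$ and to $0$ outside $[-2W,2W]$, with $|\chi'|,|\chi''|\leqslant1$. Put $\chi_i(v)=\chi(v-y_i)$, and define
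\[
\psi_j=1,\qquad\psi_{i-1}(v)=\E\big[(\chi_i\psi_i)(v+\xi)\big].
\]
Then $\psi_{j_0}(0)\geqslant\ed^{-CW}$ by \eqref{eq:tube}. Each $\chi_i\psi_i$ is an average of products of at most $j$ translates of $\chi$, so its $C^2$ norm is $O(j^2)$.

The function $h_{i,v}(u)=\phi(u)\,(\chi_i\psi_i)(v+\log\phi(u))$ has integral $\psi_{i-1}(v)$. For $0<|u|\leqslant1/2$, its first two derivatives are $O(j^2|u|^{s-1})$ and $O(j^2|u|^{s-2})$. Integrating by parts once on $\T$, and once more on $|u|\geqslant1/(2|a|)$, gives
\begin{equation}\label{eq:decay}
\sup_v|\hat h_{i,v}(a)|\leqslant Cj^2|a|^{-1-s/3}\qquad(a\neq0).
\end{equation}

Since $\log|P_{j_0}(e(t))|$ has mean zero and is at most $j_0\log2$, the set $A=\{t:|P_{j_0}(e(t))|\geqslant2^{-j_0}\}$ has measure at least $1/2$. For $j_0\leqslant i\leqslant j$, define
\[
S_i(t)=\sum_{j_0<i'\leqslant i}\log\phi(k_{i'}t),\qquad
\Psi_i=\mathbf 1_A\,\ed^{S_i}\prod_{j_0<i'\leqslant i}\chi_{i'}(S_{i'}),\qquad
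I_i=\int_\T\Psi_i\,\psi_i(S_i)\,\diff t .
\]
Expanding $h_{i,v}$ in Fourier series, we get
\[
I_i-I_{i-1}=\sum_{a\neq0}\int_\T\Psi_{i-1}(t)\,\hat h_{i,S_{i-1}(t)}(a)\,e(ak_it)\,\diff t .
\]
Since $\rho\leqslant1$, we have $\Psi_{i-1}\leqslant\ed^{2W}L_i/L_{j_0}$. Minkowski's inequality, \eqref{eq:parseval} and \eqref{eq:decay} yield
\[
\E\big[(I_i-I_{i-1})^2\big]\leqslant\frac{Cj^4}{L_i}\E\|\Psi_{i-1}\|_2^2\leqslant\epsilon^2\,\E\|\Psi_{i-1}\|_1,\qquad\epsilon^2=\frac{Cj^4\ed^{2W}}{L_{j_0}}\leqslant\ed^{-cj_0}.
\]
The same computation for $\int\Psi_{i-1}(t)\phi(k_it)\diff t$ gives $\E\|\Psi_i\|_1\leqslant\E\|\Psi_{i-1}\|_1+\epsilon(\E\|\Psi_{i-1}\|_1)^{1/2}$. By induction, $\E\|\Psi_i\|_1\leqslant2$. Therefore $\E|I_j-I_{j_0}|\leqslant2j\epsilon$, whereas $I_{j_0}\geqslant\ed^{-CW}/2$. As $W=o(j_0)$, Markov's inequality and the Borel--Cantelli lemma give $\|\Psi_j\|_1=I_j\geqslant\ed^{-CW}/4$ for all large $j$.

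\emph{Step 3: conclusion.} Where $\Psi_j>0$, we have $|P_j|^s\geqslant\ed^{j\lambda(s)+S_j-Cj_0}$ and $S_j\geqslant y_j-2W$. Since $s=2$ or $\rho=1$, it follows that
\[
|P_j|^2\geqslant\ed^{-Cj_0}\,\ed^{2j\lambda(s)/s}\,\ed^{(2/s-1)S_j}\,\Psi_j\geqslant\ed^{-C'j_0}\,\ed^{2j\lambda(s)/s}L_j^{2/s-1}\,\Psi_j=\ed^{-C'j_0}L_j\Lambda_j^2\,\Psi_j .
\]
Integration over $\T$ ends the proof.
\end{proof}

Assume now that $\gamma<\gamma_2$, so that $\Lambda_j^2=2^j/L_j$. The function $(1+\gamma\lambda(p))/p$ has a negative derivative at $p=2$. It is thus smaller than $1+\alpha$ at some $p\in(2,2+\epsilon_0)$. Lemma \ref{lem:upper} and \eqref{eq:nik} give $\|P_j\|_\infty\leqslant L_j^{(1+\gamma\lambda(p))/p+o(1)}$, while $L_j\Lambda_j=L_j^{1+\alpha+o(1)}$. This proves the bound on $\|P_j\|_\infty$.

The density $f_j$ of $\mu_j$ then satisfies $\|f_j\|_\infty\leqslant L_j^{1-2\eta}$ for large $j$, and $\|f_j\|_1\lesssim1$. Hence $v_j=\|f_j\|_2/\sqrt{L_j}$ decays exponentially. We have $f_{j+1}(t)=f_j(t)(1-\cos2\pi k_{j+1}t)$, so \eqref{eq:parseval} gives, for every $d\in\Z$,
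\begin{equation}\label{eq:increment}
\prob\big[|\hat\mu_{j+1}(d)-\hat\mu_j(d)|>jv_j\big]\leqslant Cj^{-2}.
\end{equation}
Almost surely, each $\hat\mu_j(d)$ therefore converges exponentially fast, and $\mu_j$ converges weakly. If the limit were zero, $\mu_j(\T)$ would be exponentially small, which contradicts Proposition \ref{prop:lower}.

Finally, fix $j_1$. If $|d|>\deg P_{j_1}$, then $\hat\mu_j(d)=0$ for $j\leqslant j_1$. In that case, \eqref{eq:increment} gives $\sup_j|\hat\mu_j(d)|\leqslant\sum_{j\geqslant j_1}jv_j$ outside an event of probability $O(1/j_1)$. Letting $|d|$ and then $j_1$ tend to infinity proves the last claim of Theorem \ref{th:norms}.

\section{Height: proof of Theorem \ref{th:height}}\label{sec:height}

Set $\Lambda_j^*=\max_{i\leqslant j}\Lambda_i$. By \eqref{eq:env},
\[
\log(\Lambda_j/\Lambda_i)=\alpha(j-i)/\gamma+O\big(\sqrt{(j-i)\log j}+\log j\big).
\]
Hence $\Lambda_j^*\lesssim\Lambda_j$ if $\alpha>0$, and $\Lambda_j^*=\ed^{o(j)}$ if $\alpha\leqslant0$. It suffices to prove that $H(P_j)\lesssim\Lambda_j^*$. If $s\leqslant1$, this follows from $H(P_j)\leqslant\|P_j\|_1$, \eqref{eq:nik} and Lemma \ref{lem:upper}.

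Let $1<s\leqslant2$ and $s'=s/(s-1)$. Define
\[
M_p(j)=\sum_x|P_j[x]|^p,\qquad b_p(j)=L_j\,\Lambda_j^{\min(p,s')}(\Lambda_j^*)^{\max(p-s',0)} .
\]
The Hausdorff--Young inequality and Lemma \ref{lem:upper} give $M_{s'}(j)\lesssim\ed^{js'\lambda(s)/s}=b_{s'}(j)$. By H\"older's inequality, $M_p(j)\lesssim b_p(j)$ for $1\leqslant p\leqslant s'$. Applied to $1-z$, the Hausdorff--Young inequality gives $\ed^{s'\lambda(s)/s}\geqslant2$. Together with $\Lambda_j\leqslant\Lambda_j^*$, this shows that
\begin{equation}\label{eq:b}
b_p(j+1)\geqslant2b_p(j)\quad(p\geqslant s'),\qquad b_q(j)b_{p-q}(j)\leqslant L_jb_p(j)\quad(0<q<p).
\end{equation}

Since $P_{j+1}[x]=P_j[x]-P_j[x-k_{j+1}]$, every integer $p\geqslant2$ satisfies
\[
M_p(j+1)\leqslant2M_p(j)+\sum_{q=1}^{p-1}\binom pq\sum_x|P_j[x]|^q\,|P_j[x-k_{j+1}]|^{p-q}.
\]
Given $\cF_j$, the sum over $x$ has mean at most $CM_q(j)M_{p-q}(j)/L_j$. By Markov's inequality and a union bound, there is almost surely a finite $C'$ such that, for all $j\geqslant0$ and $p\geqslant2$,
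\begin{equation}\label{eq:recursion}
M_p(j+1)\leqslant2M_p(j)+\frac{C'(j+1)^2p^2}{L_j}\sum_{q=1}^{p-1}\binom pqM_q(j)M_{p-q}(j).
\end{equation}

Choose $R_j=(j+2)^{C''}$ such that $R_j\geqslant1+C'j^3$ and $M_p(j)\leqslant R_jb_p(j)$ for the integers $p\leqslant s'$. We show by induction on $p$ that, for all $j$,
\[
M_p(j)\leqslant(p!)^4R_j^{2p-1}b_p(j).
\]
Let $p>s'$. We have $p^2\sum_{q=1}^{p-1}\binom pq(q!\,(p-q)!)^4=p^2(p!)^4\sum_{q=1}^{p-1}\binom pq^{-3}\leqslant(p!)^4$. Iterating \eqref{eq:recursion} from $M_p(0)=b_p(0)=1$ and using \eqref{eq:b}, we obtain
\[
M_p(j)\leqslant2^j+C'j^2(p!)^4R_j^{2p-2}\sum_{i<j}2^{j-1-i}b_p(i)\leqslant(1+C'j^3)(p!)^4R_j^{2p-2}b_p(j),
\]
which completes the induction. Taking $p=j$ gives $H(P_j)\leqslant M_j(j)^{1/j}\leqslant j^4R_j^2L_j^{1/j}\Lambda_j^*\lesssim\Lambda_j^*$.

\section{Gaussian limit: proof of Theorem \ref{th:gauss}}\label{sec:gauss}

We use the following result of Peres, Simon and Solomyak \cite[Proposition 1.2]{PSS}. Almost surely, $\nu_\Pi$ is absolutely continuous if $\gamma>\gamma_1$, and $\Sigma_\Pi$ has Lebesgue measure zero if $\gamma\leqslant\gamma_1$.

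\subsection{Conditioning}

Let $\gamma>\gamma_1$. Partition $(\ell/n,1]$ into intervals $(a,a']$ with $2\leqslant a'/a\leqslant4$. Let $\cE_n$ be generated by $(Y_k)_{k\leqslant\ell}$ and by the numbers of points of $\Pi$ in these intervals. Label the points as $x_1,\dots,x_J$, from the top interval downwards and in uniformly random order inside each interval. Given $\cE_n$, they are independent, with densities proportional to $1/x$ on their intervals. Set $n_i=\lceil nx_i\rceil$ and $n_S=\sum_{i\in S}n_i$. Since $J\sim\gamma\sqrt{\log n}$ and $\gamma\log2>1$, almost surely for large $n$,
\[
D:=2^J\ell/n\geqslant\ed^{c\sqrt{\log n}}.
\]

Fix $\beta\in(\ed^{1/\gamma},2)$. The $i$-th largest point of $\Pi$ is $\ed^{-i/\gamma+o(i)}$. So the conditional density of $x_i$ is at most $R\beta^i$ for all $i\leqslant J$, where $R=R(n)\geqslant1$ is $\cE_n$-measurable and tight. This density has total variation at most $2R\beta^i$. Hence, for $0<|t|\leqslant1/2$,
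\begin{equation}\label{eq:long}
\prob[n_i=k\mid\cE_n]\leqslant\frac{R\beta^i}n,\qquad\big|\E[e(n_it)\mid\cE_n]\big|\leqslant\frac{R\beta^i}{n|t|}.
\end{equation}
We write $C_R$ for constants that depend on $R$ and are bounded when $R$ is. Norms of functions on $\Z$ are $\ell^p$ norms.

\subsection{The variance}

For $g:\Z\to\mathbb R$, set $U(g)=n2^{-J}\sum_{S\subset\{1,\dots,J\}}g(n_S)$. The Fourier estimate in the next proof follows the Kahane--Salem method used in \cite{PSS}.

\begin{lemma}[Local limit]\label{lem:local}
Let $\gamma>\gamma_1$ and $y>0$. Then $V_\Pi(y)$ exists. Let $g_n$ be $\cE_n$-measurable and supported in $[(y-\epsilon_n)n,(y+\epsilon_n)n]$. Suppose that $\|g_n\|_1$ is tight, and that $\epsilon_n$ and $n2^{-J}\|g_n\|_2^2$ tend to $0$ in probability. Then $U(g_n)-V_\Pi(y)\sum_xg_n(x)\to0$ in probability.
\end{lemma}

\begin{proof}
Let $g$ be $\cE_n$-measurable, of sum zero, and supported in $[(y-\delta)n,(y+\delta)n]$ with $\delta<y$. Sorting the sets $S$ by their least element gives
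\[
U(g)=\sum_{i=1}^Jn2^{-i}g_i(n_i),\qquad g_i(x)=2^{i-J}\sum_{S\subset\{i+1,\dots,J\}}g(x+n_S).
\]
By \eqref{eq:long} and Parseval's identity,
\[
\E[g_i(n_i)^2\mid\cE_n]\leqslant\frac{R\beta^i}n\int_{-1/2}^{1/2}|\hat g(t)|^2\prod_{i<i'\leqslant J}\frac{1+\E[\cos2\pi n_{i'}t\mid\cE_n]}2\,\diff t .
\]
Let $b$ be the largest integer in $[0,J]$ with $R\beta^b\leqslant n|t|$, or $0$ if there is none. By \eqref{eq:long}, the product is at most
\[
C2^{i-b}\leqslant C_R2^i\big(2^{-J}+(1+n|t|)^{-\kappa}\big),\qquad\kappa=\log2/\log\beta>1 .
\]
Also $|\hat g(t)|\leqslant\|g\|_1\min(1,2\pi\delta n|t|)$. Since $\sum_i(\beta/2)^{i/2}$ is finite, Minkowski's inequality yields
\begin{equation}\label{eq:U}
\E[U(g)^2\mid\cE_n]\leqslant C_R\Big(n2^{-J}\|g\|_2^2+\|g\|_1^2\int_0^\infty\frac{\min(1,\delta^2v^2)}{(1+v)^\kappa}\diff v\Big).
\end{equation}
The integral tends to $0$ with $\delta$.

Let $g^\delta$ be the uniform probability on the integers of $[(y-\delta)n,(y+\delta)n]$. Since $\nu_\Pi$ has no atoms, $U(g^\delta)\to\nu_\Pi([y-\delta,y+\delta])/2\delta$ as $n\to\infty$. Applying \eqref{eq:U} to $g^\delta-g^{\delta'}$ shows that these limits are Cauchy in probability as $\delta\to0$, so $V_\Pi(y)$ exists. Applying it to $g_n-(\sum_xg_n(x))g^\delta$ gives the second claim.
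\end{proof}

From now on, $\gamma_1<\gamma<\gamma_2$ and $j=N(\ell)$, so that $F_\ell=P_j$ and $\tilde N=j+J$. The variable in Theorem \ref{th:gauss} is $X=\sum_SX_S$, where
\[
X_S=(-1)^{|S|}D^{-1/2}u(n_S),\qquad u(x)=\sqrt{\ell2^{-j}}\sum_a\zeta_aP_j[m_a-x].
\]
Set $Q=\exp((\log\log n)^2)$. We have $\Lambda_j^2=2^j/L_j$ and $1\leqslant\ell/L_j\leqslant j^{O(1)}$. By Theorems \ref{th:norms} and \ref{th:height}, almost surely for large $n$,
\begin{equation}\label{eq:u}
u(0)=0,\quad\|u\|_\infty\leqslant Q,\quad\|u\|_1\leqslant Q\ell,\quad\|u\|_2^2\leqslant C\ell\mu_j(\T),\quad\sup_t|\hat u(t)|\leqslant n^{1-\eta}.
\end{equation}
We work on this $\cE_n$-measurable event. Every fixed power of $Q$ is negligible compared with $D$ and with $\ed^{cJ}$.

The function $g_n(x)=2^{-j}P_j[m_a-x]P_j[m_{a'}-x]$ has sum $\hat\mu_j(m_a-m_{a'})$ and is supported in $[m_a-j\ell,m_a]$. It satisfies $\|g_n\|_1\leqslant\mu_j(\T)$ and $n2^{-J}\|g_n\|_2^2\leqslant Q\mu_j(\T)/D$. Lemma \ref{lem:local} and Theorem \ref{th:norms} therefore give
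\begin{equation}\label{eq:variance}
\mathcal V_n:=\sum_SX_S^2\to\mathcal V\quad\text{in probability}.
\end{equation}

\subsection{Moments}

Cut each interval of the partition into cells of length between $n^{-\eta/4}$ and $2n^{-\eta/4}$. Let $\cG_n$ be generated by $\cE_n$ and the cell of each $x_i$. It determines $\tilde N$, any fixed $Y_k$ for large $n$, and the largest points of $\Pi$ with vanishing error. So it has the measurability properties stated in Theorem \ref{th:gauss}.

To a tuple $(S_1,\dots,S_p)$ of subsets of $\{1,\dots,J\}$, associate the $p\times J$ matrix $M$ whose rows are their indicator vectors. Let $\mathcal W\subset\mathbb Q^p$ be its column space, and call $\dim\mathcal W$ the \emph{rank} of the tuple. A subspace of dimension $d$ contains at most $2^d$ points of $\{0,1\}^p$, because it projects injectively on some $d$ coordinates. We call the tuple \emph{full} if $\mathcal W$ attains this bound. We call it \emph{split} if $\mathcal W$ contains two vectors whose supports have exactly one common index.

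\begin{lemma}[Counting]\label{lem:count}
For every $\cE_n$-measurable $v:\Z\to[0,\infty)$ and $0\leqslant d\leqslant p$,
\[
\sum_{\text{tuples of rank }d}\E\Big[\prod_{r=1}^pv(n_{S_r})\Bigm|\cE_n\Big]\leqslant C_R\|v\|_\infty^{p-d}\big(2^J\|v\|_1/n\big)^d .
\]
If the sum is restricted to tuples which are not full, the bound gains a factor $\ed^{-cJ}$, with $c=c(p)>0$.
\end{lemma}

\begin{proof}
Call a column of $M$ a pivot if it is not in the span of the earlier ones, and let $i_1<\dots<i_d$ be the pivots. Choose $d$ rows on which the pivot columns form an invertible matrix. When the other $n_i$ are fixed, the sums $n_{S_r}$ of these rows determine $n_{i_1},\dots,n_{i_d}$. By \eqref{eq:long}, the expectation is at most $\|v\|_\infty^{p-d}\|v\|_1^d\prod_{b=1}^d(R\beta^{i_b}/n)$.

Each pivot has at most $2^p$ possible values, and any other column preceded by $b$ pivots has at most $2^b$. So at most $2^{pd}\prod_b2^{J-i_b}$ matrices have the given pivots. Summing over the $i_b$ proves the first claim, since $\beta<2$. If the tuple is not full, each column after the last pivot has at most $2^d-1$ values. We conclude with $\sum_{i\leqslant J}(\beta/2)^i(1-2^{-d})^{J-i}\leqslant C\ed^{-cJ}$.
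\end{proof}

\begin{lemma}[Cancellation]\label{lem:cancel}
Every $p$-tuple of rank larger than $p/2$ is split. Every split tuple satisfies
\[
\Big|\E\Big[\prod_{r=1}^pu(n_{S_r})\Bigm|\cG_n\Big]\Big|\leqslant C_pQ^pn^{-\eta/4}.
\]
\end{lemma}

\begin{proof}
Horn's theorem \cite{Horn} states that a finite family of vectors can be partitioned into two linearly independent subfamilies if every subfamily $I$ satisfies $|I|\leqslant2\operatorname{rank}I$. Consider the images of the $p$ coordinate vectors in $\mathbb Q^p/\mathcal W$. Their rank is less than $p/2$, so there is a minimal set of indices $I$ with $|I|>2\operatorname{rank}I$. Fix $r_0\in I$. By minimality, $I\setminus\{r_0\}$ is the disjoint union of two independent sets $I_1$ and $I_2$. As $|I_1|+|I_2|\geqslant2\operatorname{rank}I$, both are bases of the span of $I$. Expanding the vector indexed by $r_0$ in these bases gives two elements of $\mathcal W$ which are nonzero at $r_0$ and are supported in $I_1\cup\{r_0\}$ and $I_2\cup\{r_0\}$. The tuple is thus split.

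Now take a split tuple. There are finitely many possible sets of distinct columns. So there exist $\mathbf v,\mathbf v'\in\Z^J$, of $\ell^1$ norm at most $C_p$, such that the supports of $M\mathbf v$ and $M\mathbf v'$ meet exactly in one index $r_0$. Let $h_0=\lfloor n^{1-\eta/2}\rfloor$. Given $\cG_n$, the $x_i$ are independent with densities proportional to $1/x$ on their cells. Adding $h\mathbf v+h'\mathbf v'$ to $(n_i)$, with $1\leqslant h,h'\leqslant h_0$, therefore changes its law by $O(n^{-\eta/4})$ in total variation.

Up to an error $O(Q^pn^{-\eta/4})$, we may thus replace the product by its average over these shifts. Each factor with $r\neq r_0$ depends on at most one of $h$ and $h'$. The average has the form
\[
h_0^{-2}\sum_{h,h'=1}^{h_0}u(x+ah+a'h')\,f(h)f'(h'),
\]
where $a,a'$ are nonzero integers and $\|f\|_\infty\|f'\|_\infty\leqslant Q^{p-1}$. By Fourier inversion, the Cauchy--Schwarz inequality and Parseval's identity, its modulus is at most $h_0^{-2}\sup|\hat u|\,\|f\|_2\|f'\|_2\leqslant n^{1-\eta}Q^{p-1}/h_0$. This proves the lemma.
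\end{proof}

We now expand $\E[X^p\mid\cG_n]$ as a sum over $p$-tuples, and call a contribution negligible if it tends to $0$ in probability. There are $2^{pJ}=n^{o(1)}$ tuples, so the split ones are negligible by Lemma \ref{lem:cancel}. This includes all ranks above $p/2$. By Lemma \ref{lem:count} with $v=|u|$ and \eqref{eq:u}, the absolute values of the terms of rank $d$ have total $\cE_n$-conditional mean at most $C_RQ^pD^{d-p/2}$. Thus the ranks below $p/2$ are negligible, and so are the tuples of rank $p/2$ which are not full. In particular, the odd conditional moments tend to $0$.

Let $p=2d$ and consider a full tuple of rank $d$. Choose $d$ rows forming a basis of the row space. On $\mathcal W$, every other coordinate is a linear form in these $d$ coordinates, and this form maps $\{0,1\}^d$ into $\{0,1\}$. It is therefore zero or one of the coordinates. So each $S_r$ is empty or equal to one of $d$ linearly independent sets. An empty set contributes nothing, since $u(0)=0$. If one of the $d$ sets occurs only once, then $\mathcal W$ contains a coordinate vector and the tuple is split. In the remaining tuples, each of the $d$ sets occurs exactly twice. These tuples are not split, and their sum is
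\[
(2d-1)!!\sum_{(S_1,\dots,S_d)\text{ of rank }d}X_{S_1}^2\cdots X_{S_d}^2 .
\]
Apply Lemma \ref{lem:count} to $d$-tuples and $v=u^2$. By \eqref{eq:u}, the tuples of rank less than $d$ are negligible, and those of rank $d$ have $\cE_n$-conditional mean at most $C_R\mu_j(\T)^d$. Consequently, $\E[\mathcal V_n^d\mid\cG_n]$ is tight for every $d$, and
\[
\E[X^{2d}\mid\cG_n]-(2d-1)!!\,\E[\mathcal V_n^d\mid\cG_n]\to0\quad\text{in probability}.
\]
The limit $\mathcal V$ in \eqref{eq:variance} is a limit in probability of $\cG_n$-measurable variables. Since all conditional moments of $\mathcal V_n$ are tight, $\E[\mathcal V_n^d\mid\cG_n]\to\mathcal V^d$ in probability. The conditional moments of $X$ thus converge in probability to those of $\mathcal N(0,\mathcal V)$. The method of moments, applied along almost surely convergent subsequences, proves Theorem \ref{th:gauss}.

\section{Support: proof of Theorem \ref{th:support}}\label{sec:support}

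Let $\gamma\leqslant\gamma_1$. If $y\in\Sigma_\Pi$, then $y-x\in\Sigma_{\Pi\setminus\{x\}}$ for some $x\in\Pi$. By the Mecke formula,
\[
\prob[y\in\Sigma_\Pi]\leqslant\int_0^1\prob[y-x\in\Sigma_\Pi]\,\frac{\gamma\,\diff x}x=0,
\]
because $\Sigma_\Pi$ has measure zero.

Let $\gamma>\gamma_1$. The variable $V_\Pi(y)$ exists by Lemma \ref{lem:local}, and it vanishes when $y$ is outside the closed set $\Sigma_\Pi$. For $z\in(0,1]$, the points of $\Pi$ larger than $z$ only multiply $V_\Pi(z)$ by a power of $1/2$. By scale invariance, $\pi_0=\prob[V_\Pi(z)>0]$ does not depend on $z$. Since $\nu_\Pi$ is absolutely continuous and charges $(0,1]$, Fubini's theorem gives $\pi_0>0$.

Let $\mathcal H_\epsilon$ be generated by $\Pi\cap(\epsilon,1]$. Let $B_\epsilon\in\mathcal H_\epsilon$ be the event that some subset of these points has its sum in $[y-\epsilon,y)$. On $B_\epsilon$, scale invariance of the remaining points gives
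\[
\prob[V_\Pi(y)>0\mid\mathcal H_\epsilon]\geqslant\pi_0 .
\]
The event $\sum_{x\in\Pi,\,x\leqslant\epsilon}x\leqslant\epsilon$ has a positive probability which does not depend on $\epsilon$. By the zero-one law, it occurs for infinitely many $\epsilon=2^{-b}$. Almost surely, $y$ is not the sum of finitely many points of $\Pi$. Hence, on $\{y\in\Sigma_\Pi\}$, the event $B_\epsilon$ occurs for all these values of $\epsilon$. L\'evy's zero-one law then shows that $V_\Pi(y)>0$ almost surely on $\{y\in\Sigma_\Pi\}$.

It remains to bound the probabilities. We have $\prob[1\in\Sigma_\Pi]=\pi_0>0$, and $1\notin\Sigma_\Pi$ when $T<1$. Let $y\leqslant1/2$. Then $y\notin\Sigma_\Xi$ when the largest part of $\Xi$ exceeds $1-y$, which has positive probability. Conversely, $T<y/2$ has positive probability. On this event, $\Sigma_\Pi\cap(T/2,T]$ has positive measure, by symmetry and absolute continuity. Add to $\Pi$ a point $x$ such that $y-x$ lies in this set. The new configuration has $y$ as a subset sum and $x$ as its largest point. It has $w>0$, because $T+2x<2y\leqslant1$. The Mecke formula and Lemma \ref{lem:transfer} give $\prob[y\in\Sigma_\Xi]>0$, which ends the proof.

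\begin{thebibliography}{NPSV25}

\bibitem[ABT03]{ABT} R. Arratia, A. D. Barbour and S. Tavar\'e, \emph{Logarithmic Combinatorial Structures: a Probabilistic Approach}, European Mathematical Society, 2003.

\bibitem[AN25]{AN} C. Atherfold and J. Najnudel, \emph{The Fourier coefficients of the critical holomorphic multiplicative chaos}, arXiv:2508.13849.

\bibitem[BFJL18]{BFJL} G. Brito, C. Fowler, M. Junge and A. Levy, \emph{Ewens sampling and invariable generation}, Combin. Probab. Comput. 27 (2018).

\bibitem[CLZ22]{CLZ} S. Coste, G. Lambert and Y. Zhu, \emph{The characteristic polynomial of sums of random permutations and regular digraphs}, arXiv:2204.00524.

\bibitem[Cos21]{Cos} S. Coste, \emph{Sparse matrices: convergence of the characteristic polynomial seen from infinity}, arXiv:2106.00593.

\bibitem[CZ20]{CZ} N. Cook and O. Zeitouni, \emph{Maximum of the characteristic polynomial for a random permutation matrix}, Comm. Pure Appl. Math. 73 (2020).

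\bibitem[DG04]{DG} P. Diaconis and A. Gamburd, \emph{Random matrices, magic squares and matching polynomials}, Electron. J. Combin. 11 (2004).

\bibitem[DL93]{DL} R. A. DeVore and G. G. Lorentz, \emph{Constructive Approximation}, Springer, 1993.

\bibitem[EFG16]{EFG} S. Eberhard, K. Ford and B. Green, \emph{Permutations fixing a $k$-set}, Int. Math. Res. Not. (2016).

\bibitem[Fra25]{Fra} Q. Fran\c{c}ois, \emph{Characteristic polynomial of generalized Ewens random permutations}, arXiv:2504.01484.

\bibitem[FS09]{FS} P. Flajolet and R. Sedgewick, \emph{Analytic Combinatorics}, Cambridge University Press, 2009.

\bibitem[GT10]{GT} B. Green and T. Tao, \emph{Linear equations in primes}, Ann. of Math. 171 (2010).

\bibitem[Guo26]{Guo} F. Guo, \emph{Critical measures and coefficient limits for non-Gaussian holomorphic chaos}, arXiv:2610.34371.

\bibitem[GZ24]{GZ} H. Gu and Z. Zhang, \emph{Universality and phase transitions in low moments of secular coefficients of critical holomorphic multiplicative chaos}, arXiv:2401.05681.

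\bibitem[Hor55]{Horn} A. Horn, \emph{A characterization of unions of linearly independent sets}, J. London Math. Soc. 30 (1955).

\bibitem[Lu26]{Lu} Z. Lu, \emph{Spectral extremes under exact cycle conditioning}, arXiv:2609.13331.

\bibitem[MM19]{MM} B. Mallein and P. Mi\l{}o\'s, \emph{Maximal displacement of a supercritical branching random walk in a time-inhomogeneous random environment}, Stochastic Process. Appl. 129 (2019).

\bibitem[MT84]{MT} H. Maier and G. Tenenbaum, \emph{On the set of divisors of an integer}, Invent. Math. 76 (1984).

\bibitem[NPS23]{NPS} J. Najnudel, E. Paquette and N. Simm, \emph{Secular coefficients and the holomorphic multiplicative chaos}, Ann. Probab. 51 (2023).

\bibitem[NPSV25]{NPSV} J. Najnudel, E. Paquette, N. Simm and T. Vu, \emph{The Fourier coefficients of the holomorphic multiplicative chaos in the limit of large frequency}, arXiv:2502.14863.

\bibitem[NZ13]{NZ} A. Nikeghbali and D. Zeindler, \emph{The generalized weighted probability measure on the symmetric group and the asymptotic behavior of the cycles}, Ann. Inst. Henri Poincar\'e Probab. Stat. 49 (2013).

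\bibitem[PSS06]{PSS} Y. Peres, K. Simon and B. Solomyak, \emph{Absolute continuity for random iterated function systems with overlaps}, J. London Math. Soc. 74 (2006), arXiv:math/0502200.

\end{thebibliography}

\end{document}
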